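\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{The geometry of a Riemannian manifold under Kantorovich's majorant condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust Kantorovich theorem for Newton's method on a complete Riemannian manifold makes hypotheses on one vector field and none on the geometry. We ask what these hypotheses say about the manifold. We prove that the ball of robust convergence carries a chart in which the metric is Euclidean up to an explicit factor, which depends only on the majorant function. In particular, the ball cannot collapse. In dimension at least four, collapse is excluded exactly when Kantorovich's condition holds strictly. Balls centered at a zero are homeomorphic to Euclidean space, up to an optimal radius. On the other hand, the hypotheses give no bound on the injectivity radius, and Newton steps need not be minimizing. Conversely, there are almost flat Hadamard manifolds on which no vector field satisfies the hypotheses, except on tiny balls.
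\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Many nonlinear equations and optimization problems are posed on Riemannian manifolds, and most classical algorithms now have intrinsic versions; see \cite{AMS}. The guarantees for these algorithms usually involve two kinds of constants, one for the problem and one for the manifold. For instance, the covariant $\alpha$-theory of Dedieu, Priouret and Malajovich \cite{DPM} uses the injectivity radius and the rate at which geodesics spread. Criscitiello and Boumal \cite{CB} supplement a Lipschitz condition on the Hessian with bounds on the curvature tensor and its derivative.

Kantorovich's theorem on Newton's method is an exception. Its Riemannian version, due to Ferreira and Svaiter \cite{FS02}, has the constants of the Euclidean theorem and asks only that the manifold be complete. The same is true of the affine invariant extensions by Alvarez, Bolte and Munier \cite{ABM} and by Li and Wang \cite{LW}. Following \cite{FS12}, Bittencourt and Ferreira \cite{BF} proved a robust version. If a majorant function $f$ controls the vector field $X$ at $p_0$ and $\Gamma:=\sup(-f)$ is positive, then Newton's method converges from every point of the ball $B(p_0,\Gamma/2)$. Without geometric information, however, a radius says little about a ball. It might be a very thin tube of negligible volume, or have complicated topology.

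There is a classical reason to expect some restriction: a complete manifold with a vector field satisfying $\nabla X=I$ is Euclidean; see Kobayashi \cite{Ko} and Tashiro \cite{Ta}. The quantitative results of this kind known to us assume a curvature bound, as in the almost rigidity theory of Cheeger and Colding \cite{CC}. So do the usual constructions of controlled coordinates, such as that of Anderson and Cheeger \cite{AC}. Through the Ricci identity, a bound on $\nabla^2X$ directly controls only the action of the curvature tensor on the single vector $X$.

In this paper we ask what Kantorovich's hypotheses say about the manifold. We have not found this question in the literature. We show that the ball of \cite{BF} has a bi-Lipschitz chart whose constant is read off from $f$ and does not depend on the dimension, the curvature or the condition number of $\nabla X(p_0)$. This gives curvature-free bounds for the volume of the ball, for the number of well conditioned zeros, and for the probability that Newton's method succeeds from a random point. We then find the limits of this phenomenon. In the critical case, where Kantorovich's theorem still holds, the manifold can collapse. Even far from that case, the injectivity radius can be arbitrarily small. Finally, small curvature and infinite injectivity radius do not make the hypotheses satisfiable on balls of any definite size.

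Several ideas are borrowed. The chart is the linearizing map, in the sense of Poincar\'e and Sternberg \cite{St}, of the continuous Newton method. For holomorphic functions on the disc, convergence of that method is equivalent to starlikeness \cite{Lu}, and our topological statement is a Riemannian counterpart of Obradovi\'c's theorem \cite{Ob} that a normalized function with $|F''|\le1$ is starlike. Flowing along a field transverse to all minimizing geodesics is the idea of Grove and Shiohama \cite{GS}. The last construction uses McMullen's application \cite{Mc} of Ornstein's non-inequality \cite{Or}.

Section~\ref{sec:aux} fixes the notation, and Section~\ref{sec:main} states the results. The main theorem is proved in Section~\ref{sec:flow} and the examples are built in Section~\ref{sec:ex}. Section~\ref{sec:special} treats the conditions of Lipschitz and Smale, and Section~\ref{sec:final} lists what remains open.

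\subsection{Notation and auxiliary results}\label{sec:aux}

Throughout, $\M$ is a smooth, connected and complete Riemannian manifold of dimension $n$; see \cite{dC} for background. Open and closed balls are written $B(p,r)$ and $B[p,r]$, and $c_n$ is the volume of the Euclidean unit ball. Geodesics have unit speed. Parallel transport along a curve $\xi$, from $\xi(a)$ to $\xi(b)$, is denoted by $P_{\xi,a,b}$.

Let $X$ be a $C^1$ vector field on an open set $\Omega\subset\M$. Where $\nabla X$ is nonsingular, we put
\[
V(p):=\nabla X(p)^{-1}X(p).
\]
Newton's method is the iteration $p\mapsto\exp_p(-V(p))$, and \emph{Newton's flow} $\phi_\tau$ is the flow of $-V$. If a curve $\xi$ starts at a point $q$ where $\nabla X(q)$ is nonsingular, we define operators on $T_q\M$ by
\[
A_\xi(s):=\nabla X(q)^{-1}P_{\xi,s,0}\,\nabla X(\xi(s))\,P_{\xi,0,s}.
\]
Thus $A_\xi(0)=I$. For a geodesic $\zeta$ with $\zeta(0)=q$ and $\zeta'(0)=e$, the fundamental theorem of calculus applied to $P_{\zeta,s,0}X(\zeta(s))$ gives
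\begin{equation}\label{eq:ftc}
A_\zeta(s)\,P_{\zeta,s,0}V(\zeta(s))=V(q)+\int_0^sA_\zeta(\sigma)e\,d\sigma,
\end{equation}
whenever $V(\zeta(s))$ is defined.

We use the first variation formula in the following form. Suppose that two points joined by a minimizing geodesic $\zeta:[0,s]\to\M$, $s>0$, move with velocities $v_0$ and $v_1$. Then the upper right derivative of their distance is at most $\langle v_1,\zeta'(s)\rangle-\langle v_0,\zeta'(0)\rangle$. If $s$ is less than the injectivity radius, this expression is the derivative.

Ornstein \cite{Or} proved that for every $C>0$ there is $u\in C_c^\infty(\R^2)$ with
\begin{equation}\label{eq:orn}
\|u_{xy}\|_{L^1}>C\left(\|u_{xx}\|_{L^1}+\|u_{yy}\|_{L^1}\right).
\end{equation}
The next lemma is a smooth variant of an observation in \cite{Mc}.

\begin{lemma}\label{le:orn}
Given a disc $D\subset\R^2$ and $\Lambda>0$, there is $k\in C_c^\infty(D)$ with $0\le k\le1$ and the following property. No Lipschitz form $\theta=\theta_1dx+\theta_2dy$ on $D$, whose coefficients have partial derivatives bounded by $\Lambda$, satisfies $d\theta=k\,dx\wedge dy$.
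\end{lemma}

\begin{proof}
Take $u$ as in \eqref{eq:orn} with $C=4\Lambda$. After a dilation and a translation, it is supported in $D$. Since $\int u_{xy}=0$, the positive part of $u_{xy}$ has integral $\frac12\|u_{xy}\|_{L^1}$. Hence some $k\in C_c^\infty(D)$ with $0\le k\le1$ satisfies $\int ku_{xy}\ge\frac14\|u_{xy}\|_{L^1}$. If $\theta$ existed, integration by parts would give
\[
\int ku_{xy}=\int\left(\partial_y\theta_2\,u_{xx}-\partial_x\theta_1\,u_{yy}\right)\le\Lambda\left(\|u_{xx}\|_{L^1}+\|u_{yy}\|_{L^1}\right),
\]
contradicting \eqref{eq:orn}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Kantorovich's Theorem for the Metric}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first recall the hypotheses of \cite{BF}, with curves parametrized by arc length.

\begin{definition}
Let $0<R<\infty$. The class $\G_m(p_0,R)$ consists of the curves of length less than $R$ which start at $p_0$ and are made of $m$ geodesic segments, possibly trivial, all of which except perhaps the last are minimizing.
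\end{definition}

\begin{definition}\label{de:maj}
Let $f:[0,R)\to\R$ be a $C^1$ function such that
\begin{itemize}
\item[{\bf h1.}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ is strictly increasing and convex;
\item[{\bf h3.}] $f$ has a zero in $(0,R)$.
\end{itemize}
It is a \emph{majorant function} for $X$ at $p_0$ with respect to $\G_m(p_0,R)$ if $B(p_0,R)\subset\Omega$, $\nabla X(p_0)$ is nonsingular, and
\begin{equation}\label{eq:mc}
\|A_\xi(b)-A_\xi(a)\|\le f'(b)-f'(a)
\end{equation}
for all $\xi\in\G_m(p_0,R)$ and all $a\le b$ in the domain of $\xi$. We call $(\M,X,p_0)$ \emph{admissible} for $f$ if this holds with $m=2$ and
\[
\beta:=\|V(p_0)\|\le f(0).
\]
\end{definition}

The robust theorem of \cite{BF} assumes this with $m=3$, together with the strict condition
\begin{itemize}
\item[{\bf h4.}] $f$ takes a negative value.
\end{itemize}
We denote the smallest zero of $f$ by $t_*$, and set
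\[
\bar t:=\sup\{t\in[0,R):f'(t)<0\},\qquad \Gamma:=\sup\{-f(t):t\in[0,R)\}.
\]
Note that $\Gamma<\bar t$. If {\bf h4} fails, then $t_*=\bar t$ is a double zero of $f$. This is the \emph{critical case}.

We shall see that $V$ is locally Lipschitz on $B(p_0,\bar t)$ for every admissible triple. The \emph{basin} of a zero $z\in B(p_0,\bar t)$ of $X$ is the set of points whose trajectory under Newton's flow stays in $B(p_0,\bar t)$ for all $\tau\ge0$ and tends to $z$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $(\M,X,p_0)$ be admissible for a function $f$ satisfying {\bf h4}. Then $p_0$ lies in the basin $\B$ of a zero $p_*\in B[p_0,t_*]$. The set $\B$ is open, and
\begin{equation}\label{eq:Phi}
\Phi(q):=\lim_{\tau\to\infty}e^{\tau}\exp_{p_*}^{-1}\phi_\tau(q)
\end{equation}
is a locally bi-Lipschitz homeomorphism of $\B$ onto an open subset of $T_{p_*}\M$. Moreover:
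\begin{itemize}
\item[{\bf i)}] Let $0<\rho<\Gamma/2$, let $t_\rho$ be the smallest solution of $f(t)=-2\rho$, and put
\[
\kappa:=\frac{f'(\rho)}{f'(t_\rho)}.
\]
Then $B[p_0,\rho]\subset\B$, and $\Phi$ multiplies the length of every Lipschitz curve in $B[p_0,\rho]$ by a factor between $1/\kappa$ and $\kappa$. Every ball $B(q,r)\subset B(p_0,\rho)$ satisfies
\begin{equation}\label{eq:vol}
c_n\left(r/\kappa^2\right)^n\le\vol B(q,r)\le c_n\left(\kappa^2r\right)^n.
\end{equation}
\item[{\bf ii)}] If $0<r<\bar t$ and $\beta<r|f'(r)|$, then $B(p_0,r)\subset\B$ and $\Phi(B(p_0,r))$ is star-shaped, so $B(p_0,r)$ is homeomorphic to $\R^n$. If $X(p_0)=0$, this holds for all $0<r\le\bar t$.
\end{itemize}
\end{theorem}

In Euclidean space one has $\Phi=X'(p_*)^{-1}X$. On a manifold the values of $X$ lie in different tangent spaces, and Theorem~\ref{th:main} is a substitute for the quantitative inverse function theorem. The next result shows where it stops.

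\begin{theorem}\label{th:opt}
Let $f$ satisfy {\bf h1}--{\bf h3} and let $\varepsilon>0$. In each of the following cases there is an $n$-dimensional admissible triple, with $X$ smooth and \eqref{eq:mc} valid for every $m$, which has the stated property.
\begin{itemize}
\item[{\bf i)}] If {\bf h4} fails, $n\ge4$ and $0<r<\bar t$, one can have $\vol B(p_0,r)<\varepsilon$.
\item[{\bf ii)}] If $\bar t<R$, $n\ge2$ and $r>\bar t$, one can have $X(p_0)=0$ with $B(p_0,r)$ not simply connected.
\item[{\bf iii)}] If $f(t)=\beta-t+t^2/2$ with $0<\beta<1/2$, and $n\ge3$, one can have $\nabla X(p_0)=I$, injectivity radius at most $\varepsilon$ at both $p_0$ and $p_*$, and a first Newton step which is not minimizing:
\[
d\big(p_0,\exp_{p_0}(-V(p_0))\big)<\|V(p_0)\|.
\]
\end{itemize}
\end{theorem}

Together, the first items of the two theorems give an exact threshold.

\begin{corollary}
Fix $n\ge4$, a function $f$ satisfying {\bf h1}--{\bf h3}, and $0<r<\bar t$. The infimum of $\vol B(p_0,r)$ over all $n$-dimensional admissible triples is positive if and only if $f$ satisfies {\bf h4}.
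\end{corollary}

One might expect, conversely, that a manifold of small curvature and large injectivity radius carries vector fields satisfying the hypotheses on large balls. This is false.

\begin{theorem}\label{th:had}
For every $n\ge2$ and $\varepsilon>0$ there is a complete, simply connected $n$-manifold, with sectional curvatures in $[-\varepsilon,0]$, which has the following property. Every majorant function with respect to $\G_2(p_0,R)$, for any vector field, any point $p_0$ and any $R$, satisfies $\Gamma<\bar t\le\varepsilon$.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Newton's Flow under the Majorant Condition}\label{sec:flow}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The hypotheses of Theorem~\ref{th:main} are in force throughout this section. The idea is that Newton's flow contracts all directions at nearly the same rate. It carries the ball into an arbitrarily small neighborhood of $p_*$, where any smooth metric is nearly Euclidean, and $f$ bounds the distortion accumulated on the way.

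\subsection{The majorant function}

Let $D^+f'$ be the right derivative of the convex function $f'$, and define
\[
\omega(t):=\frac{D^+f'(t)}{|f'(t)|},\qquad 0\le t<\bar t.
\]

\begin{proposition}\label{pr:f}
The function $\omega$ is nonnegative, nondecreasing and right continuous, and
\begin{equation}\label{eq:int}
\int_a^b\omega(t)\,dt=\log\frac{f'(a)}{f'(b)},\qquad 0\le a\le b<\bar t.
\end{equation}
For $0\le\rho<\Gamma/2$, the equation $f(t)=-2\rho$ has a unique solution $t_\rho$ in $(0,\bar t)$, and $\rho<t_\rho$.
\end{proposition}

\begin{proof}
The first assertions follow from {\bf h2}, since $f'$ is locally Lipschitz and $|f'|=-f'$ decreases on $[0,\bar t)$. On this interval $f$ decreases strictly from $f(0)>0$ towards $-\Gamma$, which gives $t_\rho$. Finally, $f(t)\ge f(0)-t$ implies $t_\rho>2\rho$.
\end{proof}

\subsection{Relationship between the majorant function and the Newton field}

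The first lemma says that $\nabla V$ is close to the identity, whatever $\nabla X(p_0)$ may be.

\begin{lemma}\label{le:V}
Let $d(p_0,q)\le t<\bar t$. Then $\nabla X(q)$ is nonsingular and
\begin{equation}\label{eq:V0}
|f'(t)|\,\|V(q)\|\le f(t)+2t.
\end{equation}
If $\zeta$ is a geodesic with $\zeta(0)=q$ and $\zeta'(0)=e$, and $0<s<\bar t-t$, then
\begin{equation}\label{eq:V1}
\left\|P_{\zeta,s,0}V(\zeta(s))-V(q)-se\right\|\le s\,\omega(t+s)\left(\|V(q)\|+s\right).
\end{equation}
In particular, $V$ is locally Lipschitz on $B(p_0,\bar t)$.
\end{lemma}

\begin{proof}
Let $\gamma:[0,l]\to\M$ be a minimizing geodesic from $p_0$ to $q$, so that $l\le t$. By \eqref{eq:mc}, $\|A_\gamma(\sigma)-I\|\le1+f'(\sigma)<1$. The Neumann series shows that $A_\gamma(l)$, and hence $\nabla X(q)$, is nonsingular, with $\|A_\gamma(l)^{-1}\|\le1/|f'(t)|$. Now \eqref{eq:ftc} gives
\[
|f'(t)|\,\|V(q)\|\le\beta+\int_0^t(2+f'(\sigma))\,d\sigma\le f(t)+2t.
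\]

Let $\xi\in\G_2(p_0,R)$ be $\gamma$ followed by $\zeta|_{[0,s]}$. Directly from the definitions,
\[
A_\xi(l+\sigma)=A_\gamma(l)\,P_{\gamma,l,0}\,A_\zeta(\sigma)\,P_{\gamma,0,l}.
\]
Hence \eqref{eq:mc} and the convexity of $f'$ give, for $0\le\sigma\le s$,
\[
\|A_\zeta(s)-A_\zeta(\sigma)\|\le\frac{f'(l+s)-f'(l)}{|f'(t)|}\le\frac{f'(t+s)-f'(t)}{|f'(t)|}=:c<1.
\]
In particular, $\|A_\zeta(s)^{-1}\|\le1/(1-c)$. By \eqref{eq:ftc},
\[
A_\zeta(s)\left[P_{\zeta,s,0}V(\zeta(s))-V(q)-se\right]=(I-A_\zeta(s))V(q)+\int_0^s(A_\zeta(\sigma)-A_\zeta(s))e\,d\sigma.
\]
The right side has norm at most $c(\|V(q)\|+s)$. Since
\[
\frac{c}{1-c}=\frac{f'(t+s)-f'(t)}{|f'(t+s)|}\le s\,\omega(t+s),
\]
we obtain \eqref{eq:V1}.
\end{proof}

The second lemma says that $V$ points out of balls centered at $p_0$.

\begin{lemma}\label{le:out}
Let $0<r<\bar t$ and $\beta<r|f'(r)|$. Then $\langle V(\zeta(r)),\zeta'(r)\rangle>0$ for every geodesic $\zeta$ starting at $p_0$.
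\end{lemma}

\begin{proof}
Let $e=\zeta'(0)$. As $A_\zeta(r)$ is nonsingular, there are a unit vector $y$ and $\lambda>0$ with $A_\zeta(r)^*y=\lambda e$. Put $u(s):=A_\zeta(s)^*y$. The inner product of \eqref{eq:ftc} with $y$ reads
\begin{equation}\label{eq:out}
\lambda\,\langle V(\zeta(r)),\zeta'(r)\rangle=\langle V(p_0),y\rangle+\int_0^r\langle u(s),e\rangle\,ds.
\end{equation}
Since $u(0)=y$ and $u(r)=\lambda e$, condition \eqref{eq:mc} yields, for $0\le s\le r$,
\[
\|y-u(s)\|+\|u(s)-\lambda e\|\le f'(r)-f'(0)=1-|f'(r)|.
\]
The component of $u(s)$ orthogonal to $e$ has norm at most $\|u(s)-\lambda e\|$. Therefore
\[
1=\|y\|\le\|y-u(s)\|+\|u(s)-\lambda e\|+|\langle u(s),e\rangle|.
\]
It follows that $|\langle u(s),e\rangle|\ge|f'(r)|$. The function $\langle u(s),e\rangle$ is continuous and is positive at $s=r$, so it is at least $|f'(r)|$ on $[0,r]$. Thus the right side of \eqref{eq:out} is at least $r|f'(r)|-\beta>0$.
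\end{proof}

\subsection{Convergence and linearization}

For a point $q$ in the basin of a zero, we set
\[
\Delta(q):=\int_0^\infty\omega\big(d(p_0,\phi_\tau(q))\big)\,\|V(\phi_\tau(q))\|\,d\tau.
\]
The next proof is a continuous form of the invariant region argument of \cite{FS02,BF}.

\begin{lemma}\label{le:conv}
Let $0\le\rho<\Gamma/2$ and $q\in B[p_0,\rho]$. Then $q$ lies in the basin of a zero in $B[p_0,t_\rho]$, and $\Delta(q)\le\log\left(f'(\rho)/f'(t_\rho)\right)$.
\end{lemma}

\begin{proof}
Put $v(\tau):=\|V(\phi_\tau(q))\|$ and $\ell(\tau):=\rho+\int_0^\tau v$, so that $d(p_0,\phi_\tau(q))\le\ell(\tau)$. We work on the interval where the trajectory exists and $\ell<\bar t$.

For small $h>0$, we can write $\phi_{\tau+h}(q)=\exp_{\phi_\tau(q)}(se)$ with $se=-hV(\phi_\tau(q))+o(h)$. By \eqref{eq:V1} with $t=\ell(\tau)$, the locally Lipschitz function $v$ therefore satisfies
\[
\dot v\le-v+\omega(\ell)v^2
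\]
almost everywhere. Consequently,
\[
\frac{d}{d\tau}\Big[|f'(\ell)|\,v-f(\ell)\Big]=|f'(\ell)|\left(\dot v+v-\omega(\ell)v^2\right)\le0
\]
almost everywhere. By \eqref{eq:V0}, the bracket is at most $2\rho$ at $\tau=0$. Hence $f(\ell)\ge-2\rho$, that is, $\ell\le t_\rho<\bar t$.

The trajectory thus stays in the compact set $B[p_0,t_\rho]$, exists for all $\tau\ge0$, and has finite length. Its limit is a zero of $V$, and so of $X$. Finally,
\[
\Delta(q)\le\int_0^\infty\omega(\ell)\,\dot\ell\,d\tau\le\int_\rho^{t_\rho}\omega(t)\,dt,
\]
and \eqref{eq:int} completes the proof.
\end{proof}

\begin{lemma}\label{le:chart}
The basin of a zero $z\in B(p_0,\bar t)$ is open. Formula \eqref{eq:Phi}, with $z$ in place of $p_*$, defines a locally bi-Lipschitz homeomorphism $\Phi$ of this basin onto an open subset of $T_z\M$. It satisfies $\Phi\circ\phi_\tau=e^{-\tau}\Phi$ for $\tau\ge0$, and
\begin{equation}\label{eq:dil}
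\limsup_{q'\to q}\left|\log\frac{\|\Phi(q')-\Phi(q)\|}{d(q,q')}\right|\le\Delta(q).
\end{equation}
\end{lemma}

\begin{proof}
Use normal coordinates $x$ at $z$. Let $r$ be small and $|x|,|x'|\le r$, and join $x$ to $x'$ by the minimizing geodesic $\zeta$, of length $s$ and initial velocity $e$. In these coordinates,
\[
se=x'-x+O(rs),\qquad P_{\zeta,s,0}=I+O(s),\qquad V(x),\,V(x')=O(r).
\]
By \eqref{eq:V1}, the map $W(x):=V(x)-x$ has Lipschitz constant at most $Cr$ on $\{|x|\le r\}$. The constant $C$ depends on the metric, but it will disappear from the final estimate.

The curve $y(\tau):=e^\tau\phi_\tau(x)$ solves $\dot y=-e^\tau W(e^{-\tau}y)$. The right side vanishes at $y=0$, and on $\{|y|\le2r\}$ it has Lipschitz constant at most $2Cre^{-\tau}$. For small $r$, Gronwall's inequality shows that the solutions with $|x|\le r$ stay in $\{|y|\le2r\}$ and converge, and that their limits satisfy
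\begin{equation}\label{eq:near}
e^{-2Cr}|x-x'|\le|\Phi(x)-\Phi(x')|\le e^{2Cr}|x-x'|.
\end{equation}
So the basin contains a neighborhood of $z$, and hence it is open. The limit $\Phi$ exists on the whole basin, and $\Phi=e^T\Phi\circ\phi_T$ for every $T\ge0$. Since $\phi_T$ is injective and locally bi-Lipschitz, taking $T$ large shows that $\Phi$ has the same properties. It is open by invariance of domain.

To prove \eqref{eq:dil}, fix $T$ and let $q'\ne q$ tend to $q$. Then $s(\tau):=d(\phi_\tau(q),\phi_\tau(q'))$ is positive and tends to zero uniformly on $[0,T]$. The first variation formula and \eqref{eq:V1} give
\[
\left|\frac{\dot s}{s}+1\right|\le\omega\big(d(p_0,\phi_\tau(q))+s\big)\big(\|V(\phi_\tau(q))\|+s\big).
\]
We integrate and use the right continuity of $\omega$ and dominated convergence, to obtain
\[
\limsup_{q'\to q}\left|\log\frac{e^Ts(T)}{s(0)}\right|\le\Delta(q).
\]
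On the other hand,
\[
\frac{\|\Phi(q')-\Phi(q)\|}{d(q,q')}=\frac{e^Ts(T)}{s(0)}\cdot\frac{\|\Phi(\phi_T(q'))-\Phi(\phi_T(q))\|}{s(T)}.
\]
By \eqref{eq:near}, the last factor is as close to $1$ as we wish when $T$ is large and $q'$ is close to $q$. Letting $T\to\infty$ gives \eqref{eq:dil}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Lemma~\ref{le:conv} with $\rho=0$ gives $p_*$, and Lemma~\ref{le:chart} gives $\Phi$. Basins of distinct zeros are disjoint and open. Hence a connected set which contains $p_0$ and is covered by basins is contained in $\B$.

We prove item {\bf i}. By this observation and Lemma~\ref{le:conv}, the ball $B[p_0,\rho]$ lies in $\B$, and $\Delta\le\log\kappa$ on it. For a Lipschitz curve in this ball, \eqref{eq:dil} shows that its speed and the speed of its image differ almost everywhere by a factor of at most $\kappa$. This proves the claim about lengths.

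Let $B(q,r)\subset B(p_0,\rho)$ and $E:=\Phi(B(q,r))$. The length estimate for minimizing geodesics from $q$ shows that $E$ lies in the ball of radius $\kappa r$ about $\Phi(q)$. Let $y$ be a point outside the open set $E$ which is nearest to $\Phi(q)$. The preimage of the segment $[\Phi(q),y)$ is a curve in $B(q,r)$, starting at $q$, of length at most $\kappa\|y-\Phi(q)\|$. If this number were less than $r$, the curve would converge to a point of $B(q,r)$ with image $y$, which is impossible. So $E$ contains the ball of radius $r/\kappa$ about $\Phi(q)$. By Rademacher's theorem and \eqref{eq:dil}, the Jacobian of $\Phi$ lies in $[\kappa^{-n},\kappa^n]$ almost everywhere on $B(q,r)$. The area formula now gives \eqref{eq:vol}.

We prove item {\bf ii}. The inequality $\beta<s|f'(s)|$ holds for all $s$ in some interval $[r',r]$ with $0<r'<r$. By Lemma~\ref{le:out} and the first variation formula, $d(p_0,\phi_\tau(q))$ has negative upper right derivative whenever it lies in this interval. So, for $q\in B(p_0,r)$,
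\[
d(p_0,\phi_\tau(q))\le\max\{r',d(p_0,q)\}<r,
\]
and the trajectory exists for all $\tau\ge0$. The covariant derivative of $X$ along it equals $-X$, so $\|X\|$ decays like $e^{-\tau}$. As $\nabla X^{-1}$ is bounded on $B[p_0,r]$, the trajectory has finite length and tends to a zero in $B(p_0,r)$. Thus $p_*\in B(p_0,r)\subset\B$.

The identity $\Phi\circ\phi_\tau=e^{-\tau}\Phi$ shows that the open set $\Phi(B(p_0,r))$ is star-shaped about $0=\Phi(p_*)$. Such a set is homeomorphic to $\R^n$. If $\beta=0$, every $r<\bar t$ is allowed, and the case $r=\bar t$ follows by taking the union. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the proofs of Theorems~\ref{th:opt} and~\ref{th:had}}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The examples for Theorem~\ref{th:opt} are checked with the following criterion.

\begin{proposition}\label{pr:crit}
Let $X$ be a smooth vector field on $\M$. Suppose that $\nabla X(p_0)$ is $c$ times an isometry, where $c>0$, and that
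\[
\|\nabla^2X(p)\|\le c\,D^+f'(d(p_0,p)),\qquad p\in B(p_0,R).
\]
Then \eqref{eq:mc} holds for every $m$. The same is true for the field $(p,y)\mapsto(X(p),y)$ on $\M\times\R^k$ at the point $(p_0,0)$.
\end{proposition}

\begin{proof}
Let $\xi$ be a piecewise smooth curve from $p_0$ with speed at most $1$. Then $d(p_0,\xi(s))\le s$, so
\[
\|A_\xi'(s)\|\le c^{-1}\|\nabla^2X(\xi(s))\|\le D^+f'(s).
\]
Integration gives \eqref{eq:mc}. On the product, $A_\xi$ is the direct sum of the identity and the operator of the projected curve, which again has speed at most $1$.
\end{proof}

Taking such products preserves the properties listed in Theorem~\ref{th:opt}. Indeed, the volume of $B(p_0,r)$ is multiplied by at most $(2r)^k$, the new ball deformation retracts onto the old one, and a geodesic which is not minimizing remains so. It therefore suffices to treat the lowest dimension in each item.

\subsection{Collapse in the critical case}\label{sec:collapse}

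We prove item {\bf i} on $\R^4$. The field is the Hopf field. We deform the base of the Hopf fibration slowly in the radial direction while preserving its area form. The majorant condition restricts only the rate of this deformation, and near a double zero of $f$ there is room for an arbitrarily large one.

\emph{The profile.} Fix $0<r<t_1<t_*$. Choose a smooth function $u$, compactly supported in $(0,t_1)$, with $0\le u\le D^+f'$ there. Define $F:\R\to\R$ by
\[
F(0)=f(0),\qquad F'(0)=-1,\qquad F''=u.
\]
Then $F'\le f'<0$ on $[0,t_1]$. Taking $u$ close to $D^+f'$ in $L^1(0,t_1)$, we arrange that
\[
F\ge f/2\ \text{ on }[0,t_1],\qquad \delta:=|F'(t_1)|\le2|f'(t_1)|.
\]
On $[t_1,\infty)$ the function $F$ is affine with slope $-\delta$, so it has a zero $s_0>t_1$. For $s\ge0$ put
\[
w(s):=\frac{F(s_0-s)}{\delta},\qquad \mu:=\frac{w^2}{w'}.
\]
Then $w(s)=s$ near $0$, $w'\ge1$, and $w''(s)=u(s_0-s)/\delta\ge0$. We also put
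\[
\lambda:=\big(\delta/|f'(r)|\big)^{1/3},\qquad N:=\log(1/\lambda).
\]
Since $f'(t_*)=0$, the numbers $\delta$ and $\lambda$ tend to $0$ as $t_1\to t_*$. We assume that they are small.

\emph{The metric.} Parametrize $S^3\subset\mathbb{C}^2$ by $\big(\sqrt{1-2a}\,e^{i\psi},\sqrt{2a}\,e^{i(\psi+\vartheta)}\big)$, where $0\le a\le1/2$. With the Hopf form $\eta:=d\psi+2a\,d\vartheta$ and $\Theta_0:=2a(1-2a)$, the round metric is $\eta^2+da^2/\Theta_0+\Theta_0\,d\vartheta^2$.

Fix smooth functions $\chi,b:\R\to[0,1]$ as follows: $\chi(0)=0$, $\chi=1$ on $[3,\infty)$ and $0\le\chi'\le1/2$, while $b$ is supported in $(1,5)$ and equals $1$ on $[2,4]$. Set
\[
H(s,a):=N\,\chi\Big(\frac{\log w'(s)}{N}\Big)\,b\Big(\frac{a}{\delta\lambda}\Big),\qquad \Theta:=e^{-2H}\Theta_0,
\]
so that
\begin{equation}\label{eq:shear}
|H_s|\le\frac{w''}{2w'}.
\end{equation}
Using $s$ as the radial coordinate of $\R^4$, define
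\[
g:=ds^2+w^2\eta^2+\mu\Big(\frac{da^2}{\Theta}+\Theta\,d\vartheta^2\Big),\qquad X:=\partial_\psi.
\]
The function $H$ vanishes near $a=0$, near $a=1/2$ and near $s=0$. Hence $g$ is smooth, and it is Euclidean near the origin. It is complete because $s$ is the distance from the origin. Let $p_0$ be the point with $s=s_0$, $a=3\delta\lambda$ and $\psi=\vartheta=0$.

\emph{The majorant condition.} By continuity, it suffices to compute where $s>0$ and $0<a<1/2$. We use the orthonormal coframe
\[
e^0=ds,\qquad e^1=w\eta,\qquad e^2=\sqrt{\mu/\Theta}\,da,\qquad e^3=\sqrt{\mu\Theta}\,d\vartheta.
\]
Since $X$ is a Killing field, $\nabla X$ is the skew operator associated with the form
\[
\tfrac12\,d(w^2\eta)=w'\left(e^0\wedge e^1+e^2\wedge e^3\right).
\]
Thus $\nabla X=w'J$, where $J$ is an isometry and $J\partial_s=X/w$. In particular, $V=(w/w')\partial_s$, and
\[
\nabla X(p_0)=J/\delta,\qquad \|V(p_0)\|=f(0).
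\]

The form above is self-dual, and hence so are its covariant derivatives. The operator associated with a self-dual form is a multiple of an isometry. Therefore the operator norm of $\nabla_v(\nabla X)$ equals the norm of its value at $\partial_s$. In the frame dual to $e^0,\dots,e^3$, differentiating the metric in $s$ gives
\[
\nabla\partial_s=\diag\Big(0,\ \frac{w'}{w},\ \frac{\mu'}{2\mu}+H_s,\ \frac{\mu'}{2\mu}-H_s\Big),\qquad \frac{\mu'}{2\mu}=\frac{w'}{w}-\frac{w''}{2w'}.
\]
Since $(\nabla X)\partial_s=(w'/w)X$, we obtain
\[
\big(\nabla_v(\nabla X)\big)\partial_s=\nabla_v\Big(\frac{w'}{w}X\Big)-w'J\,\nabla_v\partial_s
=J\diag\Big(w'',\ 0,\ \frac{w''}{2}-w'H_s,\ \frac{w''}{2}+w'H_s\Big)v.
\]
By \eqref{eq:shear}, $\|\nabla^2X\|\le w''=u(s_0-s)/\delta$. As $|s_0-s(p)|\le d(p_0,p)$, Proposition~\ref{pr:crit} applies with $c=1/\delta$.

\emph{The volume.} Consider the region
\[
Q:=\{|s-s_0|\le r,\ \ 2\delta\lambda\le a\le4\delta\lambda\}.
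\]
On $[-r,r]$ we have $f(r)/2\le F\le f(0)+r$ and $|f'(r)|\le|F'|\le1$. So $w'\ge\lambda^{-3}$ on $Q$, and hence $H=N$ there. Up to factors controlled by $r$, $f(0)$, $f(r)$ and $f'(r)$, we have on $Q$
\[
w\asymp\delta^{-1},\qquad \mu\asymp\delta^{-1},\qquad \Theta\asymp\delta\lambda^3.
\]
It follows that, on $Q$,
\[
\|da\|=\sqrt{\Theta/\mu}\le C\delta\lambda^{3/2},\qquad \|d\psi\|\le\frac1w+\frac{2a}{\sqrt{\mu\Theta}}\le C\delta\lambda^{-1/2}.
\]
For small $\lambda$, the first bound prevents a curve from $p_0$ of length less than $r$ from leaving $Q$. Thus $B(p_0,r)$ lies in the part of $Q$ where $|a-3\delta\lambda|\le Cr\delta\lambda^{3/2}$ and $|\psi|\le Cr\delta\lambda^{-1/2}$. The volume element is $w\mu\,ds\,da\,d\psi\,d\vartheta$. Therefore
\begin{equation}\label{eq:small}
\vol B(p_0,r)\le C'\,\delta^{-2}\cdot\delta\lambda^{3/2}\cdot\delta\lambda^{-1/2}=C'\lambda,
\end{equation}
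which tends to $0$ as $t_1\to t_*$. \qed

\subsection{The optimal radius}

We prove item {\bf ii} on the projective plane. Fix $l$ with $\bar t<l<\min\{r,R\}$. Since
\[
\int_0^lD^+f'(t)\,dt=1+f'(l)>1,
\]
there is a smooth $u$, compactly supported in $(0,l)$, with $0\le u\le D^+f'$ and $\int u=1$. Define $w$ on $[0,l]$ by $w(0)=0$, $w'(0)=1$ and $w''=-u$, and extend it to $[0,2l]$ by $w(2l-s)=w(s)$. Then $w(s)=s$ near $0$, $w$ is constant near $l$, and $w>0$ on $(0,2l)$. So $ds^2+w^2d\vartheta^2$ is a smooth metric on $S^2$.

The involution $(s,\vartheta)\mapsto(2l-s,\vartheta+\pi)$ is an isometry without fixed points, and it preserves $X:=\partial_\vartheta$. Let $\M=\R P^2$ be the quotient and $p_0$ the image of the poles, so that $X(p_0)=0$. Locally, $\nabla X=w'J$, where $J$ is the rotation by a right angle, which is parallel. Hence $\nabla X(p_0)$ is an isometry and $\|\nabla^2X(p)\|=u(d(p_0,p))$. Proposition~\ref{pr:crit} applies, and $B(p_0,r)=\R P^2$ because $r>l$. \qed

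\subsection{Newton steps which are not minimizing}

We prove item {\bf iii} on $\R^3$. Let $g_0$ be the Euclidean metric, and put
\[
X=(X_1,X_2,X_3):=\big(x_1-\beta,\ x_2+x_1^2/4,\ x_3\big),\qquad p_0:=0.
\]
The only zero is $p_*=(\beta,-\beta^2/4,0)$. Let $\chi\in C_c^\infty(\R^3)$ equal $1$ on $\{|x|\le2\}$, and let $b\in C_c^\infty(\R)$ satisfy $b(t)=-t^2$ near $0$. For small $\delta>0$, define the complete metric
\[
g:=g_0+b_\delta\,\nu\otimes\nu,\qquad b_\delta:=\delta^{3/2}b(x_3/\delta),\qquad \nu:=\chi\,(X_1\,dx_2-X_2\,dx_1).
\]

Since $\nu(X)=0$, the form $X^\flat=g(X,\cdot)$ does not depend on $\delta$. Both $b_\delta$ and its derivative along $X$, namely $x_3\partial_3b_\delta$, are $O(\delta^{1/2})$ in $C^1$. So $g-g_0$ and the Lie derivative $\mathcal{L}_X(g-g_0)$ tend to $0$ in $C^1$, with supports in a fixed compact set. The identity
\[
2g(\nabla_vX,v')=(\mathcal{L}_Xg)(v,v')+dX^\flat(v,v')
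\]
shows that $\nabla X$ tends in $C^1$ to the Euclidean derivative of $X$. The Christoffel symbols tend to $0$ uniformly. Hence $\sup\|\nabla^2X\|\to1/2$ as $\delta\to0$.

On the plane $\Pi=\{x_3=0\}$, the tensor $g-g_0$ and its first derivatives vanish. Therefore $\nabla X(p_0)=I$ and $V(p_0)=-\beta\partial_1$, and Proposition~\ref{pr:crit} applies for small $\delta$. Moreover, straight lines in $\Pi$ are geodesics, and $\partial_3$ is parallel along them. At points of $\Pi$ with $|x|\le2$, the sectional curvature of the plane spanned by $\partial_1$ and $\partial_3$ is
\[
-\tfrac12\,\partial_3^2g_{11}=\delta^{-1/2}X_2^2.
\]

Consider the two segments of length $\min\{\varepsilon,\beta\}$ which start at $p_0$ and at $p_*$ in the direction $\partial_1$. On each of them, $X_2>0$ except at the initial point. Fix a nonzero smooth function $\varphi$ on the segment which vanishes at its ends. The index form of $\varphi\,\partial_3$ is
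\[
\int\left(\varphi'^2-\delta^{-1/2}X_2^2\varphi^2\right),
\]
and it is negative for small $\delta$. So neither segment is minimizing. This bounds both injectivity radii by $\varepsilon$. The first segment is an initial part of the Newton step from $p_0$, which is therefore not minimizing. \qed

\begin{remark}
The equality $d(p_k,p_{k+1})=\|V(p_k)\|$ for Newton iterates is used in \cite[Section~3.3]{BF}, and the example shows that it can fail. The proof of convergence given there needs only the inequality $d(p_k,p_{k+1})\le\|V(p_k)\|$. The argument for the quadratic estimate of consecutive steps applies as written to the lengths $\|V(p_k)\|$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:had}}

We may assume that $\varepsilon\le1$. The manifold will be $\M=\Sigma\times\R^{n-2}$, where $\Sigma$ is the plane, with points $z=(x,y)$ and metric $e^{2\sigma}(dx^2+dy^2)$. The smooth function $\sigma$ will satisfy
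\begin{equation}\label{eq:sigma}
-1\le\sigma(z)\le1+|z|,\qquad |D\sigma|\le1,\qquad 0\le\sigma_{xx}+\sigma_{yy}\le\varepsilon/8.
\end{equation}
Such a surface is complete, and its curvature $-e^{-2\sigma}(\sigma_{xx}+\sigma_{yy})$ lies in $[-\varepsilon,0]$. The same then holds for $\M$. We first derive a consequence of the existence of a majorant function, and then choose $\sigma$ to violate it.

\emph{A consequence of $\bar t>\varepsilon$.} Assume \eqref{eq:sigma}, and let $f$ be a majorant function for $X$ at $p_0$ with $\bar t>\varepsilon$. By convexity,
\[
D^+f'(t)\le\frac{f'(\varepsilon)-f'(t)}{\varepsilon-t}\le\frac2\varepsilon,\qquad 0\le t\le\varepsilon/2.
\]
Let $Y$ be the component of $X$ tangent to $\Sigma$. Since $\nabla X(p_0)$ is onto, $\nabla Y(p_0)\ne0$. Multiplying $X$ by a constant, we may assume that $\|\nabla Y(p_0)\|=1$. The projection onto $T\Sigma$ is parallel, so
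\[
P_{\xi,s,0}\nabla Y(\xi(s))P_{\xi,0,s}=\nabla Y(p_0)A_\xi(s).
\]
Apply \eqref{eq:mc} to a minimizing geodesic followed by a short geodesic. We find that, on $B(p_0,\varepsilon/2)$, we have $\|\nabla Y\|\le2$ and $\nabla Y$ is Lipschitz along geodesics with constant $2/\varepsilon$.

Choose a unit vector $e$ with $\|\nabla Y(p_0)e\|=1$ and $\langle\nabla Y(p_0)e,Y(p_0)\rangle\ge0$. At $q:=\exp_{p_0}(\varepsilon e/4)$, Taylor's formula gives $\|Y(q)\|\ge\varepsilon/4-\varepsilon/16$. Hence $\|Y\|\ge\varepsilon/16$ on $B(q,\varepsilon/16)$.

Restrict $Y$ to the copy of $\Sigma$ through $q$. On a metric disc $S\subset\Sigma$ of radius $\varepsilon/16$, we obtain the unit field $U:=Y/\|Y\|$ and the locally Lipschitz form
\[
\theta(v):=\langle\nabla_vU,JU\rangle,
\]
where $J$ is the positive rotation by a right angle. The bounds on $Y$ show that $\|\theta\|$ and $\|\nabla\theta\|$ are bounded almost everywhere on $S$ by a constant depending only on $\varepsilon$. The Christoffel symbols of $\Sigma$ are bounded by $|D\sigma|$. So \eqref{eq:sigma} implies that the coefficients of $\theta$ satisfy
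\begin{equation}\label{eq:theta}
|D\theta_i(z)|\le C_\varepsilon e^{2|z|}\quad\text{for almost every }z\in S,\qquad i=1,2,
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$. If $\psi$ is a local angle from $\partial_x$ to $U$, then $\theta=d\psi+\sigma_x\,dy-\sigma_y\,dx$. Therefore
\begin{equation}\label{eq:dtheta}
d\theta=(\sigma_{xx}+\sigma_{yy})\,dx\wedge dy\quad\text{on }S.
\end{equation}

\emph{The choice of $\sigma$.} Put $m(z):=(\varepsilon/40)e^{-2-|z|}$. Choose a locally finite set $\{z_j\}_{j\ge1}$ such that every $z\in\R^2$ is within Euclidean distance $m(z)$ of some $z_j$. Choose disjoint Euclidean discs $D_j$, centered at $z_j$, of radius at most $m(z_j)$. Under \eqref{eq:sigma}, a segment from $z$ of Euclidean length at most $m(z)$ has length at most $\varepsilon/40$ in $\Sigma$. So every metric disc of radius $\varepsilon/16$ contains some $D_j$.

The functions $\log|z|$ and $1/|z|$ are locally integrable. We can therefore shrink each $D_j$ so that, for every $k_j\in C_c^\infty(D_j)$ with $0\le k_j\le1$, the potential $\sigma_j:=\frac1{2\pi}\log|\cdot|*k_j$ satisfies
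\[
\sigma_j\ge-2^{-j},\qquad \sigma_j(0)\le2^{-j},\qquad |D\sigma_j|\le2^{-j}.
\]
Now let $k_j$ be given by Lemma~\ref{le:orn} for $D_j$ and $\Lambda_j:=(8/\varepsilon)C_\varepsilon e^{2|z_j|+2}$, and set
\[
\sigma:=\frac\varepsilon8\sum_{j\ge1}\sigma_j.
\]
The series converges locally in $C^1$. The Laplacian of $\sigma$ is the smooth function $\frac\varepsilon8\sum k_j$, so $\sigma$ is smooth, and it satisfies \eqref{eq:sigma}.

Suppose that some majorant function on $\M$ had $\bar t>\varepsilon$, and take $D_j\subset S$. By \eqref{eq:theta} and \eqref{eq:dtheta}, the form $(8/\varepsilon)\theta$ on $D_j$ would have differential $k_j\,dx\wedge dy$ and partial derivatives bounded by $\Lambda_j$. This contradicts the choice of $k_j$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Special cases}\label{sec:special}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now specialize Theorem~\ref{th:main} to the two classical majorant functions. When $\beta=0$, we apply it with $f(0)>0$ and let $f(0)\to0$. This changes neither $\B$ nor $\Phi$.

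\subsection{Under Lipschitz's condition}

Let $L>0$. We say that $X$ is \emph{$L$-regular} at $p_0$ if $B(p_0,1/L)\subset\Omega$, $\nabla X(p_0)$ is nonsingular, and
\begin{equation}\label{eq:lip}
\|A_\xi(b)-A_\xi(a)\|\le L|b-a|,\qquad \xi\in\G_2(p_0,1/L).
\end{equation}

\begin{theorem}\label{th:lip}
Let $X$ be $L$-regular at $p_0$, with $h:=L\beta<1/2$. For $0<\rho<(1-2h)/(4L)$, item {\bf i} of Theorem~\ref{th:main} holds with
\[
\kappa=\frac{1-L\rho}{\sqrt{1-2h-4L\rho}}.
\]
In particular,
\begin{equation}\label{eq:lipvol}
\vol B\Big(p_0,\frac{1-2h}{8L}\Big)\ge c_n\Big(\frac{(1-2h)^2}{16L}\Big)^n.
\end{equation}
If $X(p_0)=0$, then $B(p_0,1/L)$ is homeomorphic to $\R^n$ and $\vol B(p_0,1/(7L))\ge c_n(12L)^{-n}$.
\end{theorem}

\begin{proof}
Use $f(t)=\beta-t+Lt^2/2$ on $[0,1/L)$. Then $\bar t=1/L$, $\Gamma=(1-2h)/(2L)$ and $f'(t_\rho)^2=1-2h-4L\rho$. For $\rho=(1-2h)/(8L)$ we have $\kappa^2\le2/(1-2h)$. For $h=0$ and $\rho=1/(7L)$ we have $\kappa^2=12/7$. Now apply Theorem~\ref{th:main}.
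\end{proof}

\begin{remark}\label{re:power}
For $n\ge4$, a power of $1-2h$ is unavoidable in \eqref{eq:lipvol}, even for a ball of fixed radius. Take $L=1$, $r=1/2$ and $h$ close to $1/2$. The construction of Section~\ref{sec:collapse} uses only that $\delta$ is small, and here it allows $\delta\le3\sqrt{1-2h}$. By \eqref{eq:small}, it gives examples with $\vol B(p_0,1/2)\le C(1-2h)^{1/6}$.
\end{remark}

\begin{corollary}
Let $X$ be a $C^1$ vector field on a complete $n$-manifold $\M$ of finite volume. The number of zeros at which $X$ is $L$-regular is at most
\[
Z:=\frac{(12L)^n\vol\M}{c_n}.
\]
If \eqref{eq:lip} holds on $\G_3$ at such a zero, then Newton's method, started at a uniformly distributed point of $\M$, converges to that zero with probability at least $1/Z$.
\end{corollary}

\begin{proof}
The balls of radius $1/(7L)$ about these zeros are disjoint, because Newton's flow carries each of them to its center. By Theorem~\ref{th:lip}, each has volume at least $(\vol\M)/Z$. By \cite[Theorem~1]{BF}, under {\bf h4} and the majorant condition on $\G_3$, Newton's method converges to $p_*$ from every point of $B[p_0,\rho]$ when $\rho<\Gamma/2$. This applies because $1/(7L)<1/(4L)$.
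\end{proof}

\subsection{Under Smale's condition}

\begin{theorem}
Let $X$ be an analytic vector field on a complete analytic Riemannian manifold, with $\nabla X(p_0)$ nonsingular. Suppose that
\[
\gamma:=\sup_{k\ge2}\Big\|\frac1{k!}\nabla X(p_0)^{-1}\nabla^kX(p_0)\Big\|^{1/(k-1)}\in(0,\infty),\qquad \alpha:=\beta\gamma<3-2\sqrt2.
\]
For $0<\gamma\rho<(3-2\sqrt2-\alpha)/2$, item {\bf i} of Theorem~\ref{th:main} holds with $\kappa$ depending only on $\alpha$ and $\gamma\rho$. If $X(p_0)=0$, then $B\big(p_0,(1-1/\sqrt2)/\gamma\big)$ is homeomorphic to $\R^n$.
\end{theorem}

\begin{proof}
By \cite[Section~5.2]{BF}, which follows \cite{ABM}, the function $f(t)=\beta-2t+t/(1-\gamma t)$ satisfies \eqref{eq:mc} with $R=(1-1/\sqrt2)/\gamma$. It has $\bar t=R$ and $\Gamma=(3-2\sqrt2-\alpha)/\gamma$. Apply Theorem~\ref{th:main}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final remark}\label{sec:final}
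%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Kantorovich's theorem needs no geometric constant, but its hypotheses are themselves a condition on the geometry. This condition controls volume and topology, and it neither implies nor follows from a curvature bound. Three points are not settled here. We do not know whether collapse can occur in the critical case in dimensions two and three. The true exponent of $1-2h$ in the least volume of a ball of fixed radius lies between those of Remark~\ref{re:power} and \eqref{eq:lipvol}. Finally, the condition $\beta<r|f'(r)|$ in Theorem~\ref{th:main} has been shown to be optimal only for $\beta=0$.

\end{document}
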